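# The sample size needed to test the hierarchy in hierarchical heterogeneity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical heterogeneity analysis assumes that the sub-subgroups defined by one type of features are nested in the subgroups defined by another. Ren et al. (2021) raised the problem of testing this assumption. We determine the sample size that a test needs in a linear model with Gaussian errors, bounded coefficients, sub-Gaussian features with a density, and random memberships independent of the features. Suppose that there are at most $L$ sub-subgroups, with $L\ge2$ fixed. Let $b_1$, $b_2$, and $w$ be small lower bounds on the gaps between sub-subgroups, the gaps between subgroups, and the mixing proportions. In fixed dimension, the minimax sample size is of order
$$w^{-2}\left\{b_1^{-(4L-4)}+b_2^{-4}b_1^{-(2L-2)}\right\}.$$
In the second term, the exponent of $b_1$ is half of that given by standard interpolation bounds. A rank comparison test attains this order without knowing $w$, $b_1$, or $b_2$, and coefficients placed on a line and a parabola show that no test does better. We also treat bounded numbers of subgroups, models without separation, and, for standard normal features and $L\ge5$, high-dimensional features of the second type.

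**KEYWORDS:** hierarchy, minimax testing, mixture of regressions, moment matrix, supervised heterogeneity analysis

## 1 | INTRODUCTION

Patients with the same cancer can differ in how an outcome depends on their measurements. Supervised heterogeneity analysis looks for groups of patients who share a regression model. Ren et al. (2021) proposed a two-level version for histopathological images. A few interpretable features (Type 1) define subgroups, and automatically extracted features (Type 2) define sub-subgroups. Their fusion penalty is designed to place every sub-subgroup inside one subgroup. Related multi-level models have followed (Wang et al., 2025).

Nesting is an assumption about the population, and it can fail. Two patients may share their Type 2 coefficients and differ in their Type 1 coefficients. Ren et al. simulate such a crossed structure in their Section 3.1 and find that subgrouping accuracy suffers. In their discussion, they list a test for this violation as an open direction. Their consistency theorem assumes nesting. For finitely many groups of comparable size, its signal conditions allow gaps just above $\sqrt{\log n/n}$. We ask: *how strong must the signals be before the hierarchy can be checked from data?*

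The closest results concern mixtures without a hierarchy. The order of a mixture can be read from the rank of a moment matrix (Lindsay, 1989; Dacunha-Castelle and Gassiat, 1997). Gassiat and Naulet (2026) study Gaussian location mixtures in dimension $d$ with at most $k$ components, weights at least $w$, and separation $\Delta$. For fixed $k$, they show that estimating the order takes about $w^{-2}\{\Delta^{-(4k-4)}+d\Delta^{-4}\}$ observations. Rates for estimating the mixing distribution are given by Heinrich and Kahn (2018), Wu and Yang (2020), Doss et al. (2023), and Nguyen et al. (2026). Gao et al. (2020) test a different relation between two latent partitions, namely independence.

A crossed model with $L$ sub-subgroups has at least $L+1$ components. Transferring the order estimation bound to our model therefore suggests the sample size $w^{-2}\min(b_1,b_2)^{-4L}$. Bounding the moment matrix by products of distances, as is standard for Vandermonde matrices (Kunis and Nagel, 2020), gives at best $w^{-2}b_2^{-4}b_1^{-(4L-4)}$. Better Vandermonde bounds are known under assumptions on the geometry of the points (Li, 2024; Diab and Batenkov, 2026). Here the positions are arbitrary, except that two components agree exactly in one block of coordinates.

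This study makes four contributions. First, we show that this single agreement always halves the exponent of $b_1$ in the product bound, up to a term free of $b_2$. Second, we construct examples that match the resulting test in all three signal parameters. Third, we show that the interaction between $b_1$ and $b_2$ is absent with two subgroups, but present with three when $L\ge3$. Finally, we obtain sharp orders without separation, when the bound on the number of subgroups is between $2$ and $L$, and with high-dimensional Type 2 features, when the features are standard normal and $L\ge5$.

## 2 | METHODS

We observe $n$ independent copies of $(y,x,z)$, where $x\in\mathbb R^q$ and $z\in\mathbb R^p$ are the Type 1 and Type 2 features, and
$$y=x^\top\beta+z^\top\gamma+\epsilon .$$
Write $u=(x^\top,z^\top)^\top$ and $\theta=(\beta^\top,\gamma^\top)^\top$. The variables $u$, $\theta$, and $\epsilon\sim N(0,1)$ are independent. The distribution $G$ of $\theta$ has finite support in $\{\|\beta\|\le1,\|\gamma\|\le1\}$. This is the model of Ren et al. (2021), with random rather than fixed memberships and without the nesting assumption.

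The distinct values of $\beta$ are the *subgroups*, and their number is $K_1$. The distinct values of $\gamma$ are the *sub-subgroups*, and their number is $K_2$. The atoms of $G$ are the *cells*. We call $G$ *nested* if $\beta$ is a function of $\gamma$, and *crossed* otherwise. Thus $G$ is nested exactly when it has $K_2$ cells.

**Condition 1.** $\mathrm E\exp(a\|u\|^2)<\infty$ for some $a>0$.

**Condition 2.** No nonzero polynomial in $u$ vanishes almost surely.

Condition 2 holds if $u$ has a density, and only the upper bounds use it. The two types of features may be dependent.

Fix $L\ge2$. The constants $c$ and $C$, and those implicit in $\asymp$, depend only on $L$ and the distribution of $u$, unless stated otherwise.

### 2.1 | Rank comparison test

Let $\psi(\theta)$ be the vector of monomials in $\theta$ of degree at most $L+1$. Put $M=\mathrm E\{\psi(\theta)\psi(\theta)^\top\}$, and let $M_\gamma$ be the principal submatrix for the monomials in $\gamma$ alone.

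We estimate the moments of $G$ by regressing powers of the response, as in Chaganty and Liang (2013). For each $j\le2L+2$, fit $y^j$ by least squares on all monomials in $u$ of degree at most $j$. For a multi-index $\alpha$ with $|\alpha|=j$, estimate $\mathrm E\theta^\alpha$ by the fitted coefficient of $u^\alpha$ divided by $j!/\alpha!$. This gives symmetric matrices $\widehat M$ and $\widehat M_\gamma$.

Let $\widehat R$ and $\widehat R_\gamma$ be their numbers of eigenvalues above $\tau_n=C_1n^{-1/2}$, where $C_1$ is the constant in Lemma A.1. The test is
$$\text{reject the hierarchy if and only if }\ \widehat R>\widehat R_\gamma. \tag{2.1}$$

**Rationale.** A crossing adds a positive eigenvalue to $M$ that $M_\gamma$ lacks. To bound it from below, we need a polynomial that is large at one of the two crossing cells. It must vanish at the other one and at one cell from each remaining sub-subgroup. The usual choice has one affine factor per cell, and its value can be as small as $b_2b_1^{L-1}$.

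We instead build two polynomials together. After a rotation, one of them already vanishes at the next cell, so only the other needs a new factor. The cost $b_1^{L-1}$ is then carried by their determinant. From the pair we extract a polynomial whose value is of order at least $\min\{b_1^{L-1},\,b_2b_1^{(L-1)/2}\}$.

### 2.2 | Statistical properties

Let $\mathcal M$ be the class of distributions $G$ such that:

- $K_2\le L$;
- distinct values of $\gamma$ are at least $b_1$ apart;
- distinct values of $\beta$ are at least $b_2$ apart;
- every cell has mass at least $w$.

The gaps $b_1,b_2$ are those of Ren et al., and $w$ corresponds to their $|\mathcal T_{\min}|/n$. Let $n^*$ be the smallest $n$ for which some test of nested against crossed has both error probabilities at most $0.05$, uniformly over $\mathcal M$.

All theorems assume Conditions 1 and 2. They also assume that $w,b_1,b_2$, and $\rho$ below are positive and at most a sufficiently small constant. No relation among these parameters is required.

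**Theorem 1.** *We have*
$$n^*\asymp w^{-2}\left\{b_1^{-(4L-4)}+b_2^{-4}b_1^{-(2L-2)}\right\}. \tag{2.2}$$
*Test (2.1), which does not use $w$, $b_1$, or $b_2$, attains this order.*

The first term has the order of the cost of counting $L$ components. The second is specific to the hierarchy, and it dominates when $b_2<b_1^{(L-1)/2}$. In that regime, the smallest detectable crossing has size of order $(nw^2)^{-1/4}b_1^{-(L-1)/2}$.

The number of subgroups may also be bounded in advance. Let $n_K^*$ be the sample size when both hypotheses are restricted to $K_1\le K$.

**Theorem 2.**

1. *(Two subgroups) $n_2^*\asymp w^{-2}\{b_1^{-(4L-4)}+b_2^{-4}\}$, and test (2.1) attains this order.*
2. *(Many subgroups) $n_K^*$ has the order (2.2) if $K\ge L+1$, or if $L$ is odd and $K\ge(L+3)/2$.*
3. *(Intermediate cases) For all integers $k,m\ge1$ with $k+2\le K$ and $(2k+1)m\le L$,*
$$n_K^*\ge c\,w^{-2}\left\{b_1^{-(4L-4)}+b_2^{-4}b_1^{-4km}\right\}.$$

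Allowing a third subgroup therefore raises the exponent of $1/b_1$ in the second term from $0$ to at least $4\lfloor L/3\rfloor$. Outside parts 1 and 2, we do not determine this exponent exactly.

Next we drop all assumptions on gaps and masses. Consider all $G$ with $K_1\le K$ and $K_2\le L$. The null hypothesis consists of the nested ones. The alternative consists of those at 1-Wasserstein distance at least $\rho$ from every member of the null. Let $n^*(\rho)$ be the corresponding sample size.

**Theorem 3.** *If $2\le K\le L$, then $n^*(\rho)\asymp\rho^{-(4L-4)}$. The test that rejects when $\widehat R>L$ attains this order.*

The critical distance is thus $n^{-1/(4L-4)}$. It is smaller than the minimax error $n^{-1/(4L-2)}$ for estimating a Gaussian location mixture with $L$ components (Heinrich and Kahn, 2018; Wu and Yang, 2020).

Finally, we let the number of Type 2 features grow.

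**Theorem 4.** *Suppose that $u\sim N(0,I_{q+p})$ and $L\ge5$. With constants depending only on $L$ and $q$,*
$$n^*\asymp w^{-2}\left\{p\,b_1^{-4}+b_1^{-(4L-4)}+b_2^{-4}b_1^{-(2L-2)}\right\}.$$

The dimension term has the form found by Gassiat and Naulet (2026) for order estimation. It is additive and does not involve $b_2$. The main examples behind the lower bounds are in Section 3, and the proofs are completed in the Supporting Information.

### 2.3 | Computation

Test (2.1) requires $2L+2$ least squares fits and two symmetric eigendecompositions. For fixed $L$, $q$, and $p$, its cost is linear in $n$. For Theorem 4, half of the sample is first used to reduce $z$ to at most $L$ coordinates, through one further eigendecomposition.

## 3 | LEAST FAVORABLE EXAMPLES

The examples use only the first coordinates of $\beta$ and $\gamma$, so we treat both as scalars. Call $(G_0,G_1)$ an *$\varepsilon$-pair* if:

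- $G_0\in\mathcal M$ is nested and $G_1\in\mathcal M$ is crossed;
- together they have at most $3L$ cells, all within $C\sqrt{b_1}+b_2$ of the origin;
- their moments of degree at most $3L$ differ by at most $C\varepsilon$.

By Lemma A.4, distinguishing an $\varepsilon$-pair requires $n\ge c\varepsilon^{-2}$.

We start from the classical device of matching moments on alternating points (see Wu and Yang, 2020; Gassiat and Naulet, 2026), with two additional scales. For $1\le k\le L$ and $\eta,\kappa\in(0,1/2]$, define the *nodes of order $k$* by
$$s_0=-\eta,\quad r_1=(1-\kappa)\eta,\quad s_1=\eta,\qquad r_j=j,\quad s_j=j+\kappa\eta^2\quad(2\le j\le k).$$
Let $W$ be the monic polynomial with these $2k+1$ roots. The nodes alternate, so $W'>0$ at each $s_j$ and $W'<0$ at each $r_j$. Moreover, $|W'(s_0)|\asymp\eta^2$, and $|W'|\asymp\kappa\eta^2$ at every other node.

The sum of $t^i/W'(t)$ over the nodes is a divided difference of order $2k$. It vanishes for $i<2k$ and is bounded for bounded $i$. In particular, the weights $1/|W'|$ have the same total on the $r_j$ as on the $s_j$. This total is of order $1/(\kappa\eta^2)$.

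Normalizing gives probability distributions $\nu_0$ on the $r_j$ and $\nu_1$ on the $s_j$. All their masses are at least $c\kappa$, and
$$\int t^i\,d(\nu_1-\nu_0)=\begin{cases}0,&i<2k,\\ O(\kappa\eta^2),&2k\le i\le 6L.\end{cases}\tag{3.1}$$
We take $\kappa=Cw$, with $C$ large enough that every cell below has mass at least $w$.

**Example 1 (a line).** Take $k=L-1$ and $\eta=1/2$. For $h=0,1$, draw $t\sim\nu_h$. Under $G_h$, let $(\beta,\gamma)$ equal $(0,2b_1t)$ or $(b_2,2b_1s_0)$, each with probability $1/2$.

Both distributions have two subgroups and $L$ sub-subgroups, with the required gaps. The node $s_0$ is in the support of $\nu_1$ but not of $\nu_0$, so only $G_1$ is crossed. By (3.1), this is an $\varepsilon$-pair with
$$\varepsilon=w\,b_1^{2L-2}.$$

**Example 2 (a parabola).** Let $1\le k\le L$, and suppose that $\eta=b_2/\sqrt{b_1}\le1/2$. Let $G_h$ be the distribution of
$$(\beta,\gamma)=(\sqrt{b_1}\,t,\ b_1t^2),\qquad t\sim\nu_h.$$
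Then $G_0$ is nested, with $k$ subgroups and $k$ sub-subgroups. Under $G_1$, the nodes $\pm\eta$ give the same $\gamma$ and give $\beta=\pm b_2$. So $G_1$ is crossed, with $k+1$ subgroups and $k$ sub-subgroups. Both have the required gaps.

Since $\beta^i\gamma^j=(\sqrt{b_1}\,t)^{i+2j}$, equation (3.1) gives an $\varepsilon$-pair with
$$\varepsilon=w\eta^2b_1^k=w\,b_2^2\,b_1^{k-1}.$$
The crossing sits at the vertex, where the parabola is tangent to the $\beta$ direction. Small movements of the other cells along the curve conceal it.

### 3.1 | Fewer subgroups

In Example 2, every null subgroup has a single sub-subgroup. The next example has fewer subgroups than sub-subgroups.

**Example 3 (a hyperbola).** Let $k,m\ge1$ satisfy $(2k+1)m\le L$, and suppose that $\eta=b_2/b_1^m\le1/2$. The map $\xi\mapsto t=\xi-1/\xi$ is an increasing bijection from each open half-line onto $\mathbb R$. Take the positive preimages of the nodes of order $k+1$ and the negative preimages of the nodes of order $k$. Let $\Omega$ be the monic polynomial with these $4k+4$ roots, and give each root the signed weight
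$$\xi^{2k+1}/\Omega'(\xi).$$

These weights are positive at the preimages of the $s_j$ and negative at those of the $r_j$. Indeed, the types alternate on each half-line. The two roots adjacent to zero are both of type $s$, and $\xi^{2k+1}$ changes sign between them. All roots satisfy $c\le|\xi|\le C$, and the map is bi-Lipschitz on each branch in this range. Hence the weights have the same orders as before.

Let $g$ be a Laurent polynomial with bounded exponents and coefficients. Its weighted sum over the roots is bounded, by the residue theorem on a fixed annulus whose boundary stays away from the roots. The sum is zero if the exponents of $g$ lie between $-(2k+1)$ and $2k+1$, because $\xi^{2k+1}g$ is then a polynomial of degree at most $4k+2$.

Normalize the negative and positive parts to probability distributions $\tilde\nu_0$ and $\tilde\nu_1$. Their masses are at least $c\kappa$. The difference $\int g\,d(\tilde\nu_1-\tilde\nu_0)$ is $O(\kappa\eta^2)$, and it vanishes in the stated range of exponents.

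Draw $\xi\sim\tilde\nu_h$, and put $\zeta=\xi+1/\xi=\pm\sqrt{t^2+4}$. Under each hypothesis, $\zeta$ takes $2k+1$ values that are at least $c$ apart. Fix a constant $B$ with $|\zeta|\le B/2$. Given $\xi$, draw $\chi$ uniformly from the $m$ real solutions of $T_m(\chi)=\zeta/B$, where $T_m$ is the Chebyshev polynomial. The resulting $(2k+1)m$ values of $\chi$ are also at least $c$ apart. For $C$ large enough, let $G_h$ be the distribution of
$$(\beta,\gamma)=(b_1^m\,t,\ Cb_1\chi).$$
Both distributions have the required gaps. The distribution $G_0$ is nested with $k+1$ subgroups. The distribution $G_1$ has $k+2$ subgroups, and it is crossed because $t=\pm\eta$ give the same $\zeta$ on each branch.

Only the constant term of $T_m(\chi)-\zeta/B$ depends on $\zeta$. By Newton's identities, $\mathrm E(\chi^j\mid\xi)$ is therefore a polynomial in $\zeta$ of degree at most $\lfloor j/m\rfloor$. So $\mathrm E(\beta^i\gamma^j\mid\xi)$ is $b_1^{mi+j}$ times a Laurent polynomial whose exponents have absolute value at most $i+\lfloor j/m\rfloor$. The moments can differ only when $mi+j\ge(2k+2)m$. We obtain an $\varepsilon$-pair with
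$$\varepsilon=w\eta^2b_1^{(2k+2)m}=w\,b_2^2\,b_1^{2km}.$$

## 4 | IMPLICATIONS FOR DATA ANALYSIS

The table specializes Theorems 1 and 2 to the numbers of groups used by Ren et al. (2021), and to one nearby case.

| Setting | $(K,L)$ | Order of $w^2n_K^*$ |
|---|---|---|
| Their crossed simulation | $(2,3)$ | $b_1^{-8}+b_2^{-4}$ |
| The same, allowing a third subgroup | $(3,3)$ | $b_1^{-8}+b_2^{-4}b_1^{-4}$ |
| Their main simulation | $(2,4)$ | $b_1^{-12}+b_2^{-4}$ |
| Their lung cancer analysis | $(3,4)$ | between $b_1^{-12}+b_2^{-4}b_1^{-4}$ and $b_1^{-12}+b_2^{-4}b_1^{-6}$ |

With four sub-subgroups and $w$ fixed, no test can check the hierarchy uniformly when $b_1\ll n^{-1/12}$. The signal conditions of Ren et al. allow much smaller gaps. There is no contradiction, since their theorem assumes nesting and establishes the existence of a good local minimizer. Stokell et al. (2021) note a related gap between local results for fusion penalties and what any estimator can achieve.

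These are worst-case orders with unspecified constants. They do not show that the hierarchy fitted to the lung cancer data is wrong.

## 5 | DISCUSSION

Under the conditions of Section 2, the cost of testing the hierarchy has two parts. One matches the cost of counting the sub-subgroups. The other is the cost of finding a crossing that nearby sub-subgroups conceal. Examples 2 and 3 show how this concealment occurs, and Lemma A.3 shows that no configuration is worse in order.

Several questions remain. The exact exponent for the intermediate values of $K$ in Theorem 2 is open. We have not tracked the dependence of the constants on $L$ and $q$, and the threshold in (2.1) would need calibration in practice. The lower bounds in Theorems 1–3 cover binary features, but the upper bounds do not. Memberships that depend on the features are outside our model.

## SUPPORTING INFORMATION

### A.1 | Lemmas

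Write $\lambda_j(\cdot)$ for the $j$th largest eigenvalue and $\phi$ for the standard normal density. Call a polynomial *tame* if its degree is at most $L+1$ and its coefficients are bounded by a constant.

For distinct points $v,v'$ in a bounded set, the *affine factor from $v$ to $v'$* is $\langle\,\cdot-v,\ v'-v\rangle/\|v'-v\|$. It has bounded coefficients, vanishes at $v$, and equals $\|v'-v\|$ at $v'$.

**Lemma A.1.** *Assume Conditions 1 and 2. Allow $\epsilon$ to be non-Gaussian and to depend on $\theta$, provided that $(\theta,\epsilon)$ is independent of $u$ and $\mathrm E|\epsilon|^{4L+4}\le C$. There is a constant $C_1$ such that, for $n\ge C_1$, we have $\|\widehat M-M\|_{\rm op}\le C_1n^{-1/2}$ with probability at least $0.99$.*

*Proof.* The function $\mathrm E(y^j\mid u)$ is a polynomial of degree at most $j$. Its homogeneous part of degree $j$ is $\sum_{|\alpha|=j}(j!/\alpha!)u^\alpha\mathrm E\theta^\alpha$. So each regression is correctly specified.

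Its population Gram matrix is positive definite by Condition 2. By the law of large numbers, the sample Gram matrix has a bounded inverse with probability tending to one. The products of the regressors with $y^j-\mathrm E(y^j\mid u)$ have mean zero and uniformly bounded variances. Chebyshev's inequality and a union bound over $j$ finish the proof. ∎

The next lemma is the standard link between interpolation and small eigenvalues.

**Lemma A.2.** *Let $\theta_1,\dots,\theta_N$, with $N\le L+1$, be cells with masses $w_i$. Suppose that tame polynomials $Q_i$ satisfy $Q_i(\theta_j)=0$ for $j\ne i$ and $w_iQ_i(\theta_i)^2\ge s>0$. Then $\lambda_N(M)\ge cs$. The same holds for $M_\gamma$ and the marginal distribution of $\gamma$.*

*Proof.* Let $v$ be the coefficient vector of $Q=\sum_i a_iQ_i$. These vectors form a space of dimension $N$, and
$$v^\top Mv=\mathrm EQ(\theta)^2\ge s\|a\|^2\ge cs\|v\|^2 .$$
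Apply the Courant–Fischer theorem. ∎

The following lemma produces the halved exponent. Its recursion is the elementary step of rational interpolation algorithms (Van Barel and Bultheel, 1990; Beckermann and Labahn, 1994), carried out with rotations.

**Lemma A.3.** *Let $\theta_0=(\beta_0,\gamma_0)$, $\theta_0'=(\beta_0',\gamma_0)$, and $\theta_t=(\beta_t,\gamma_t)$, $1\le t\le k$, lie in the parameter space, where $0\le k\le L-1$. Suppose that*
$$d=\|\beta_0'-\beta_0\|>0,\qquad P=\prod_{t=1}^k\|\gamma_t-\gamma_0\|>0 .$$
*Then some tame polynomial $Q$ vanishes at $\theta_0,\theta_1,\dots,\theta_k$ and satisfies*
$$|Q(\theta_0')|\ge2^{-L}\min\{P,\ d\sqrt P\}.$$

*Proof.* Let $a(\beta)$ be the affine factor from $\beta_0$ to $\beta_0'$, and let $\ell_t(\gamma)$ be the affine factor from $\gamma_t$ to $\gamma_0$. Define vectors of two polynomials by
$$V_0=\begin{pmatrix}1\\ a(\beta)\end{pmatrix},\qquad V_t=\begin{pmatrix}\ell_t(\gamma)&0\\0&1\end{pmatrix}O_tV_{t-1}.$$
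Here $O_t$ is a constant rotation that makes the second coordinate of $O_tV_{t-1}(\theta_t)$ zero. By induction, $V=V_k$ vanishes at $\theta_1,\dots,\theta_k$. Its entries have degree at most $L$ and bounded coefficients.

On $\gamma=\gamma_0$ we have $V=UV_0$ for a constant matrix $U$ with $\det U=P$ and $\|U\|_{\rm op}\le2^k$. Put $f=V(\theta_0)=U(1,0)^\top$ and $g=V(\theta_0')=U(1,d)^\top$. Both are nonzero, and
$$\det(f,g)=dP,\qquad\|f-g\|\le2^kd .$$

If $\|g\|\ge\sqrt P$, take $Q=a(\beta)\,g^\top V/\|g\|$. It is tame and has the required zeros, and $Q(\theta_0')=d\|g\|\ge d\sqrt P$.

If $\|g\|<\sqrt P$, take $Q=\det(f,V)/\|f\|$. It is also tame and has the required zeros, and
$$Q(\theta_0')=\frac{dP}{\|f\|}\ge\frac{dP}{\sqrt P+2^kd}\ge2^{-k-1}\min\{d\sqrt P,\ P\}.\qquad∎$$

**Lemma A.4.** *Assume Condition 1, and let $b_1,b_2$ be small. For an $\varepsilon$-pair and $n\le c\varepsilon^{-2}$, no test has both error probabilities at most $0.05$.*

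*Proof.* Let $\delta=C\sqrt{b_1}+b_2$ bound the norms of the cells. Fix $u$, and put $A=\delta\|u\|$. The conditional density of $y$ is $f_h(y)=\int\phi(y-u^\top\theta)\,dG_h(\theta)$. For $|a|\le A$ and $j\le3L$,
$$|\phi^{(j)}(y-a)|\le C(1+|y|+A)^{3L}\phi(y)e^{A|y|},\qquad f_0(y)\ge\phi(y)e^{-A|y|-A^2/2}. \tag{A.1}$$

The variable $a=u^\top\theta$ takes at most $3L$ values under $G_0$ and $G_1$ together. On these values, $a\mapsto\phi(y-a)$ equals its Newton interpolation polynomial, which has degree below $3L$. By (A.1), the coefficients of this polynomial are at most $C(1+|y|+A)^{6L}\phi(y)e^{A|y|}$. The relevant moments of $a$ differ by at most $C\varepsilon(1+\|u\|)^{3L}$. Hence
$$\int\frac{(f_1-f_0)^2}{f_0}\,dy\le C\varepsilon^2(1+\|u\|)^{C}\exp(C\delta^2\|u\|^2).$$

For small $\delta$, the expectation over $u$ is at most $C\varepsilon^2$. The $\chi^2$ divergence for $n$ observations is then at most $(1+C\varepsilon^2)^n-1$. For $n\le c\varepsilon^{-2}$, the total variation distance is below $1/2$, so the two errors sum to more than $1/2$. ∎

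### A.2 | Proofs of Theorems 1 and 2

*Upper bound in Theorem 1.* For each sub-subgroup $\gamma_t$, let $F_t(\gamma)$ be the product of the affine factors from the other sub-subgroups to $\gamma_t$. It is tame, vanishes at the other sub-subgroups, and satisfies $F_t(\gamma_t)\ge b_1^{L-1}$. Lemma A.2 gives
$$\lambda_{K_2}(M_\gamma)\ge c\,w\,b_1^{2L-2}. \tag{A.2}$$

If $G$ is crossed, choose two cells $\theta_0,\theta_0'$ with the same $\gamma$, and one cell $\theta_t$ from each other sub-subgroup. Use $F_t$ for $\theta_t$. Use Lemma A.3 for $\theta_0'$ and, with the roles exchanged, for $\theta_0$. Since $P\ge b_1^{L-1}$ and $d\ge b_2$,
$$\lambda_{K_2+1}(M)\ge c\,w\min\{b_1^{2L-2},\ b_2^2b_1^{L-1}\}. \tag{A.3}$$

Let $n$ be at least a large multiple of (2.2), so that both bounds exceed $2\tau_n$. Apply Weyl's inequality on the event of Lemma A.1.

- If $G$ is nested, then $M$ has rank at most $K_2$. Hence $\widehat R\le K_2\le\widehat R_\gamma$ by (A.2).
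- If $G$ is crossed, then $M_\gamma$ has rank at most $K_2$. Hence $\widehat R_\gamma\le K_2<\widehat R$ by (A.3).

The test is therefore correct with probability at least $0.99$.

*Upper bound for two subgroups.* Let $G$ be crossed with $K_1=2$. Choose the cells as above, and let $a(\beta)$ and $d$ be as in Lemma A.3. Now $a(\beta_t)\in\{0,d\}$ for every $t$. The polynomial
$$a(\beta)-\sum_{t\ge1}a(\beta_t)\frac{F_t(\gamma)}{F_t(\gamma_t)}$$
vanishes at $\theta_0$ and at every $\theta_t$, and it equals $d$ at $\theta_0'$. After division by $1+db_1^{-(L-1)}$, it is tame and its value at $\theta_0'$ is at least $\frac12\min\{b_2,b_1^{L-1}\}$. The same construction applies to $\theta_0$. So (A.3) holds with $b_2^2$ in place of $b_2^2b_1^{L-1}$, and the argument above gives the upper bound in Theorem 2(1). The upper bound in Theorem 2(2) follows from $n_K^*\le n^*$.

*Lower bounds.* By Lemma A.4, Example 1 gives the term $w^{-2}b_1^{-(4L-4)}$ for every $K\ge2$. The second terms come from the following examples:

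- Example 2 with $k=L$, for Theorem 1 and for $K\ge L+1$;
- Example 2 with $k=1$, for $K=2$;
- Example 3, for Theorem 2(3), and with $m=1$ and $k=(L-1)/2$ for odd $L$ in Theorem 2(2).

It remains to consider the cases where $\eta>1/2$. In Example 2, we then have $b_2^2b_1^{k-1}\ge b_1^k/4\ge b_1^{2L-2}/4$. In Example 3, we have $b_2^2b_1^{2km}\ge b_1^{(2k+2)m}/4\ge b_1^{2L-2}/4$, because $L\ge3$ and $(2k+2)m\le4L/3\le2L-2$. In both cases, the second term is at most a constant multiple of the first. ∎

### A.3 | Proof of Theorem 3

*Upper bound.* Under the null, $M$ has rank at most $L$, so $\widehat R\le L$ on the event of Lemma A.1. It suffices to show that $\lambda_{L+1}(M)\ge c\rho^{2L-2}$ under the alternative.

Put $\delta=\rho/(KL)$, and examine the cells in order of decreasing mass. Keep the first. Keep a later cell if its mass times its distance to the cells already kept is at least $\delta$. There are at most $KL$ cells, so moving each discarded cell to the nearest kept cell costs less than $\rho$ in total.

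If at most $L$ cells were kept, an arbitrarily small perturbation of their $\gamma$ values would give a null distribution at distance less than $\rho$. So we can select $L+1$ kept cells. They satisfy $w_i\|\theta_i-\theta_j\|\ge\delta$ for all $i\ne j$.

Fix $i$, put $d=\delta/w_i$, and translate so that $\theta_i=0$. The other $L$ selected cells have norm at least $d$. We claim that some affine function with unit gradient vanishes at two of them and is at least $d/4$ at the origin.

Among the $L+1$ cells, two share a value of $\gamma$. Since $K\le L$, two also share a value of $\beta$. If either shared value has norm at least $d/4$, the affine factor from that value to $0$ proves the claim. Otherwise, there are indices $j,l\ne i$ with $\|\gamma_j\|<d/4$ and $\|\beta_l\|<d/4$. Then
$$|\theta_j^\top\theta_l|\le\tfrac d4(\|\theta_j\|+\|\theta_l\|)\le\tfrac12\|\theta_j\|\|\theta_l\| .$$
So $j\ne l$, and the distance from the origin to the line through $\theta_j$ and $\theta_l$ is at least
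$$\frac{\sqrt3}{2}\cdot\frac{\|\theta_j\|\|\theta_l\|}{\|\theta_j\|+\|\theta_l\|}\ge\frac d4 .$$
The affine factor from the nearest point of this line to the origin vanishes on the line. This proves the claim.

Multiply this function by the affine factors from the remaining $L-2$ cells to $\theta_i$. The product $Q_i$ is tame, and
$$w_iQ_i(\theta_i)^2\ge\tfrac1{16}w_id^{2L-2}=\tfrac1{16}w_i^{3-2L}\delta^{2L-2}\ge\tfrac1{16}\delta^{2L-2}.$$
Lemma A.2 gives the required bound.

*Lower bound.* Use Example 1 with $w$ a small constant and $b_1=b_2=2\rho/w$. The distribution $G_1$ has $L+1$ cells of mass at least $w$, at mutual distances at least $b_1$. Any distribution with at most $L$ atoms misses the open ball of radius $b_1/2$ around one of these cells. Its Wasserstein distance from $G_1$ is therefore at least $wb_1/2=\rho$. Lemma A.4 gives $n^*(\rho)\ge c\rho^{-(4L-4)}$. ∎

### A.4 | Proof of Theorem 4

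The projection step and the random direction argument follow the approach of Doss et al. (2023) and Gassiat and Naulet (2026) for location mixtures. Constants here do not depend on $p$.

*Upper bound.* Split the data into two halves of size $n\ge p$. Put
$$S=\mathrm E\gamma\gamma^\top=\tfrac12\mathrm E\{y^2(zz^\top-I)\}.$$
With $T=\sqrt{n/p}$, estimate $S$ from the first half by
$$\widehat S=\frac1{2n}\sum_{i=1}^n y_i^2\,1\{y_i^2\le T\}(z_iz_i^\top-I).$$

For a unit vector $v$, let $X=y^21\{y^2\le T\}\{(v^\top z)^2-1\}$. Truncation changes its mean by at most $C/T$. For $j\ge2$, the Cauchy–Schwarz inequality gives
$$\mathrm E|X|^j\le T^{j-2}\,\mathrm E\{y^4|(v^\top z)^2-1|^j\}\le j!\,C^jT^{j-2}.$$
Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^p$ points. With probability at least $0.99$,
$$\|\widehat S-S\|_{\rm op}\le C\{\sqrt{p/n}+Tp/n+1/T\}=3C\sqrt{p/n}=:\delta .$$

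Let the columns of $U$ be orthonormal eigenvectors for the $\min(L,p)$ largest eigenvalues of $\widehat S$, and put $\Pi=I-UU^\top$. Since $S$ has rank at most $L$, Weyl's inequality gives $\|\Pi S\Pi\|_{\rm op}\le2\delta$. Hence $w\|\Pi\gamma\|^2\le2\delta$ for every sub-subgroup $\gamma$. If $n\ge Cp/(w^2b_1^4)$, then $\|\Pi\gamma\|\le b_1/4$, and the values $U^\top\gamma$ remain at least $b_1/2$ apart. In particular, the projection preserves whether $G$ is nested or crossed.

Condition on the first half. The second half follows a model with standard normal features $(x,U^\top z)$, coefficients $(\beta,U^\top\gamma)$, and error $\epsilon+z^\top\Pi\gamma$. The coefficients and the error are jointly independent of these features, and the error has bounded moments. Lemma A.1 and the proof of Theorem 1 apply in dimension at most $q+L$.

*Lower bound.* Examples 1 and 2 involve only $(y,x_1,z_1)$, so they give the last two terms with constants free of $p$. For the first term, we may assume that $p\ge2$.

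Put $p_0=\lfloor p/2\rfloor$, and draw $\omega$ uniformly from $\{-1,1\}^{p_0}$. Let $v_1=(\omega,0)/\sqrt{p_0}$ and $v_0=(0,\omega)/\sqrt{p_0}$ be unit vectors on disjoint coordinates. Let $e_1$ be the first coordinate vector in $\mathbb R^q$. Define $G_{h,\omega}$ to have mass $1-4w$ at the origin and mass $w$ at each of
$$(0,\ \pm b_1v_1),\qquad(b_2e_1,\ \pm b_1v_h).$$
Both distributions belong to $\mathcal M$, since $L\ge5$. The distribution $G_{0,\omega}$ is nested, and $G_{1,\omega}$ is crossed.

The distribution of $(x,y)$ does not depend on $h$ or $\omega$. Let $P_*$ be its product with the distribution of $z$. The conditional density of $y$ under $P_*$ is at least $\phi(y)/2$. The conditional density under $G_{h,\omega}$ differs from it by $w\{D_1(v_1^\top z)+D_2(v_h^\top z)\}$. Here $D_j(\zeta)$ is
$$\phi(y-\mu_j-b_1\zeta)+\phi(y-\mu_j+b_1\zeta)-2\phi(y-\mu_j)$$
minus its mean over $\zeta\sim N(0,1)$, with $\mu_1=0$ and $\mu_2=b_2x_1$. For small $b_1,b_2$, Taylor's theorem and the first bound in (A.1) give $\mathrm E_{x,\zeta}\int D_j^2/\phi(y)\,dy\le Cb_1^4$.

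Each $D_j$ is even and centered in $\zeta$, so its Hermite expansion starts at degree two. Thus, for jointly normal standard variables $\zeta,\zeta'$ with correlation $\varrho$,
$$|\mathrm E D_j(\zeta)D_l(\zeta')|\le\varrho^2\{\mathrm ED_j^2\ \mathrm ED_l^2\}^{1/2}.$$
For two sign vectors $\omega,\omega'$, the relevant correlations are $0$ or $\varrho=\omega^\top\omega'/p_0$. The likelihood ratios $\Lambda_{h,\omega}$ with respect to $P_*$ therefore satisfy
$$\mathrm E_*\Lambda_{h,\omega}\Lambda_{h,\omega'}\le1+Cw^2b_1^4\varrho^2 .$$

For independent $\omega,\omega'$, the variable $\sqrt{p_0}\,\varrho$ is sub-Gaussian with parameter one. Let $n\le cp/(w^2b_1^4)$. The $\chi^2$ divergence of the sample distribution, averaged over $\omega$, from $P_*^{\otimes n}$ is then at most
$$\mathrm E\exp(Cnw^2b_1^4\varrho^2)-1\le(1-2Cnw^2b_1^4/p_0)^{-1/2}-1 .$$
For $c$ small, both averaged distributions are within total variation distance $1/4$ of $P_*^{\otimes n}$. They are within $1/2$ of each other, so no test has both error probabilities at most $0.05$. ∎
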